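\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\bbP}{\mathbb P}
\newcommand{\bbE}{\mathbb E}
\newcommand{\bbR}{\mathbb R}
\newcommand{\sE}{\mathsf E}
\newcommand{\bA}{\mathbf A}
\newcommand{\bB}{\mathbf B}
\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cC}{\mathcal C}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\DeclareMathOperator{\Ai}{Ai}
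\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title{On the largest root across frequencies for unbalanced Gaussian time series: Airy line ensemble and Gumbel limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\bA(\omega)$ and $\bB(\omega)$ be the periodogram matrices of two independent $p$-variate Gaussian time series with the same spectrum, summed over $m$ and $n$ Fourier frequencies in the band $(\omega,\omega+h]$. We study the eigenvalues of $(\bA(\omega)+\bB(\omega))^{-1}\bB(\omega)$ as functions of $\omega$. We let $p\to\infty$ with $m,n\ge(1+\delta)p$, and allow any imbalance between $p$, $m$ and $n$. For white noise, the rescaled top eigenvalues converge to the Airy line ensemble, with a correlation length of order $hp^{-1/3}$. The maximum of the rescaled largest eigenvalue over $\Lambda$ correlation lengths is at most $u\ge0$ with probability $\exp(-\Lambda\Ai(u)^2)+o(1)$, provided that $\Lambda\to\infty$ and $\log\Lambda\le p^{1/15}$. Both results extend to Gaussian linear processes with an exponentially decaying, uniformly invertible filter, under explicit upper bounds on the bandwidth and on the lengths of the series. This gives the null distribution of a largest root test for equality of spectra that scans all frequencies. A Gumbel law for the maximum of the Airy$_2$ process follows as a by-product.
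\end{abstract}

\section{Introduction}

The \emph{complex Jacobi ensemble} is the probability density proportional to
\begin{equation}\label{e:jacobi}
\prod_{i=1}^p\theta_i^{\,n-p}(1-\theta_i)^{m-p}\prod_{i<j}(\theta_i-\theta_j)^2,\qquad \theta\in[0,1]^p .
\end{equation}
It describes the eigenvalues, or \emph{roots}, of $(\bA+\bB)^{-1}\bB$, where $\bA$ and $\bB$ are independent complex Wishart matrices with a common covariance and with $m$ and $n$ degrees of freedom. The largest root is Roy's statistic for comparing two covariance matrices. Johnstone \cite{J} proved that it has Tracy--Widom fluctuations when $p$, $m$ and $n$ are comparable. Unbalanced regimes were treated by Jiang \cite{Ji} and by Holcomb and Moreno Flores \cite{HM}.

Recently, Didier, Gkogkou, Lopez Santander and McLaughlin \cite{DGLM} used a Riemann--Hilbert analysis to obtain the Tracy--Widom limit and its first correction when $n$ is proportional to $p$ and $m$ may be a higher power of $p$. One of their motivations is the comparison of the spectra of two time series of unequal lengths. For Gaussian white noise, the periodograms pooled over all frequencies are complex Wishart matrices, so that \eqref{e:jacobi} applies \cite[Example 2.2]{DGLM}.

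A spectrum, however, is a function of frequency, and two different spectra can have the same integral. To compare them, one computes the largest root in a band and lets the band slide. The object of interest is then a random curve, and the test statistic is its maximum. The law of a single Jacobi ensemble determines neither.

For scalar series, the maximum deviation of a spectral estimate was found by Woodroofe and Van Ness \cite{WV}; see also Liu and Wu \cite{LW}. A recent two-sample test for scalar series of unequal lengths is given in \cite{NKE}. In high dimension, limit theorems are known for linear spectral statistics \cite{LR} and for the largest entry \cite{LRV} of the sample coherence matrix. We are not aware of a previous limit theorem for the largest root as a process in frequency, or for its maximum over overlapping bands.

In this paper we establish three main results. All of them assume that
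\begin{equation}\label{e:regime}
p\to\infty,\qquad m\ge(1+\delta)p,\qquad n\ge(1+\delta)p,
\end{equation}
for a fixed $\delta>0$. First, for Gaussian white noise, the top roots converge as functions of frequency to the \emph{Airy line ensemble} of Pr\"ahofer and Spohn \cite{PS} and Corwin and Hammond \cite{CH}. The correlation length is an explicit fraction $\eta$ of the bandwidth, of order $p^{-1/3}$. Second, the maximum of the rescaled largest root $R_1$ over an interval $I$ of $\Lambda$ correlation lengths satisfies
\begin{equation}\label{e:intro}
\bbP\Big(\max_{\omega\in I}R_1(\omega)\le u\Big)=\exp\big(-\Lambda\Ai(u)^2\big)+o(1),\qquad u\ge0,
\end{equation}
if $\Lambda\to\infty$ and $\log\Lambda\le p^{1/15}$. The interval may be a vanishing fraction of one band, or may contain superpolynomially many bands. Third, both limits hold with the same constants for Gaussian linear processes with an exponentially decaying, uniformly invertible filter, under the conditions \eqref{e:bandwidth} on the bandwidth and the lengths. The threshold of the test therefore does not depend on the unknown common spectrum.

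It is useful to compare these results with what is known about families of random matrices. At one frequency, our limit reduces to those of \cite{J,HM,DGLM} and is not new. For \emph{nested} samples, Forrester and Nagao \cite{FN} found determinantal formulas and Airy limits. Sodin \cite{S} obtained a joint edge limit for corners of time-dependent Wigner matrices. The fraction $p^{-1/3}$ is also the noise sensitivity threshold for the top eigenvector of a Wigner matrix \cite{BLZ}. As for maxima, Paquette and Zeitouni \cite{PZ} found the first-order growth of the largest eigenvalue along nested GUE minors, and \cite{Pu,BB} found that of the Airy$_2$ process. Formula \eqref{e:intro} is a distributional limit, so it also requires the exact rate of crossing a high level.

A sliding band is not nested, and its roots are not a Markov process even for $p=1$. The proof gets around this in two steps. The Brascamp--Lieb inequality shows that two overlapping bands are almost conditionally independent given the \emph{roots} of their overlap (Lemma \ref{l:scale}). This reduces two-frequency statistics to a determinantal model. A comparison with a reversible resampling dynamics then shows that the two-frequency limits determine all the others (Lemma \ref{l:multi}). Both steps are $L^2$ estimates. They keep their relative accuracy on rare events, and so they yield the crossing rate together with the Airy limit.

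The paper is organized as follows. Section \ref{s:prelim} sets up the model, and Section \ref{s:main} states the main results. Section \ref{s:proofs} derives them from four auxiliary propositions. Section \ref{s:spectral} analyzes the determinantal model, and Section \ref{s:aux} proves the propositions. Section \ref{s:conclusion} discusses open problems. The standard facts (A1)--(A6) that we use are stated in the appendix.

\section{Preliminaries}\label{s:prelim}

All limits are taken along sequences satisfying \eqref{e:regime}. The constants $c,C>0$ may depend on $\delta$ and on fixed test functions. We write $a\asymp b$ if $c\le a/b\le C$.

\subsection{The roots as functions of frequency}

Let $(\cX_t)_{t=1}^{T_X}$ and $(\cY_t)_{t=1}^{T_Y}$ be independent time series in $\bbR^p$, and let $h>0$ be a bandwidth. Put
\[
m'=\frac{hT_X}{2\pi},\qquad m=\lfloor m'\rfloor,\qquad x_j=T_X^{-1/2}\sum_{t=1}^{T_X}\cX_t\,e^{-2\pi \mathrm i jt/T_X},
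\]
and define $n'$, $n$ and $y_j$ from $\cY$ in the same way. For $0\le\omega<\pi-h$, set
\begin{equation}\label{e:AB}
\bA(\omega)=\sum_{j=\lfloor m'\omega/h\rfloor+1}^{\lfloor m'\omega/h\rfloor+m}x_jx_j^*,\qquad
\bB(\omega)=\sum_{j=\lfloor n'\omega/h\rfloor+1}^{\lfloor n'\omega/h\rfloor+n}y_jy_j^* .
\end{equation}
Both sums use only Fourier frequencies in $(\omega,\omega+h]$. Let $\theta_1(\omega)\ge\dots\ge\theta_p(\omega)$ be the roots of this pair.

We speak of \emph{white noise} if all $\cX_t$ and $\cY_t$ are independent $\mathcal N(0,\Sigma)$ vectors with one invertible $\Sigma$. The roots do not depend on $\Sigma$, so we take $\Sigma=I_p$. The $x_j$ and $y_j$ with frequencies in $(0,\pi)$ are then independent standard complex Gaussian vectors.

\begin{example}
Suppose that the spectral densities $f_\cX$ and $f_\cY$ differ only near an unknown frequency and along an unknown direction $v$. The ratio $v^*\bB(\omega)v/v^*\bA(\omega)v$ compares the two series in one band and one direction. Its maximum over $v$ and $\omega$ is $\max_\omega\theta_1(\omega)/(1-\theta_1(\omega))$. Theorems \ref{t:max} and \ref{t:linear} give the law of this statistic when $f_\cX=f_\cY$.
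\end{example}

\subsection{Scaling constants and the Airy line ensemble}

Let $N=m+n$ and define
\begin{equation}\label{e:constants}
\begin{gathered}
\theta_\pm=\frac{\big(\sqrt{n(N-p)}\pm\sqrt{pm}\big)^2}{N^2},\qquad \mu=\log\frac{\theta_+}{1-\theta_+},\\
\sigma^{-3}=\frac{N^2}{4}(\theta_+-\theta_-)\,\theta_+(1-\theta_+),\qquad \eta=\sigma^2(N-p)\,\theta_+(1-\theta_+).
\end{gathered}
\end{equation}
Following \cite{J}, we rescale the roots on the logit scale:
\[
R_i(\omega)=\frac1\sigma\Big(\log\frac{\theta_i(\omega)}{1-\theta_i(\omega)}-\mu\Big).
\]
Exchanging $m$ and $n$ turns $\theta_\pm$ into $1-\theta_\mp$. Put $\nu=mn/N\asymp\min(m,n)$. Then \eqref{e:regime} gives
\begin{equation}\label{e:orders}
\theta_\pm\asymp\frac nN,\quad 1-\theta_\pm\asymp\frac mN,\quad \theta_+-\theta_-\asymp\frac{\sqrt{p\nu}}N,\quad \sigma\asymp p^{-1/6}\nu^{-1/2}\le Cp^{-2/3},\quad \eta\asymp p^{-1/3}.
\end{equation}

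The stationary Airy line ensemble $\mathcal A_1(s)>\mathcal A_2(s)>\cdots$ is the family of continuous curves whose points form a determinantal process with kernel
\begin{equation}\label{e:airy}
K(s,x;s',y)=\int_\bbR e^{-|s-s'||E|}\big(\mathbf 1_{s\ge s',\,E<0}-\mathbf 1_{s<s',\,E>0}\big)\Ai(x-E)\Ai(y-E)\,dE .
\end{equation}
Its top curve $\mathcal A_1$ is the Airy$_2$ process. The ensemble is a stationary, reversible Markov process \cite{KT,OT}.

\subsection{Windows and the two scaling regimes}\label{s:regimes}

For white noise, extend $(x_j)$ and $(y_j)$ to independent standard complex Gaussian vectors indexed by $\mathbb Z$. We call these vectors \emph{columns}. A \emph{window} is a choice of $m$ of the $x$-columns and $n$ of the $y$-columns. Every window has rescaled roots $R_i$. The window \emph{at time} $t$ is the one in \eqref{e:AB} with $\omega=ht$.

We treat two regimes in parallel. Each has a time unit $\tau$, an observable $Z$ of a window, a normalized expectation $\sE$, an algebra $\cC$ of test functions, and a symmetric Markov semigroup $Q_s$ on a space $L^2(\mathfrak m)$ in which $\cC$ is dense.

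\begin{itemize}
\item[$(i)$] \emph{Edge regime.} Here $\tau=\eta$, $Z=(R_i)_{i\ge1}$ and $\sE=\bbE$. The algebra $\cC$ consists of the bounded continuous functions of finitely many coordinates. The semigroup $Q_s$ and the invariant law $\mathfrak m$ are those of the Airy line ensemble.
\item[$(ii)$] \emph{Tail regime.} A level $u\to\infty$ with $u\le p^{1/20}$ is given, and
\[
P_u=\frac{\Ai(u)^2}{4u},\qquad \tau=\frac\eta{4u},\qquad Z=2\sqrt u\,(R_1-u),\qquad \sE=P_u^{-1}\,\bbE .
\]
The algebra $\cC$ consists of the bounded functions on $\bbR$ that have finitely many discontinuities and vanish near $-\infty$. The semigroup is that of $\zeta_s=z+\sqrt2\,W_s-s$, where $W$ is a standard Brownian motion, and $\mathfrak m(dz)=e^{-z}dz$.
\end{itemize}
In both regimes $\tau\to0$, while $m\tau\to\infty$ and $n\tau\to\infty$. If two windows differ in $k$ of their $x$-columns and $l$ of their $y$-columns, we define their distance as
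\begin{equation}\label{e:dist}
d=\theta_+\frac{k}{m\tau}+(1-\theta_+)\frac{l}{n\tau}.
\end{equation}

\section{Main results}\label{s:main}

The first theorem describes the roots near one frequency.

\begin{theorem}\label{t:airy}
Consider white noise under \eqref{e:regime}, and let $\omega_0\in[h,\pi-2h]$. For every fixed $i$,
\[
\big(R_1(\omega_0+h\eta s),\dots,R_i(\omega_0+h\eta s)\big)\xrightarrow{\ d\ }\big(\mathcal A_1(s),\dots,\mathcal A_i(s)\big)
\]
as processes in $s$, in the Skorokhod topology on every compact interval.
\end{theorem}

The second theorem gives the law of the maximum over any longer interval, up to a stretched exponential size.

\begin{theorem}\label{t:max}
Consider white noise under \eqref{e:regime}. Let $I\subset[0,\pi-h)$ be an interval and put $\Lambda=|I|/(h\eta)$. Suppose that $\Lambda\to\infty$ and $\log\Lambda\le p^{1/15}$. Then $R^*=\max_{\omega\in I}R_1(\omega)$ satisfies
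\begin{equation}\label{e:max}
\sup_{u\ge0}\Big|\bbP(R^*\le u)-\exp\big(-\Lambda\Ai(u)^2\big)\Big|\longrightarrow0 .
\end{equation}
In particular, for every $y\in\bbR$,
\begin{equation}\label{e:gumbel}
\bbP\Big(\tfrac43(R^*)_+^{3/2}-\log\tfrac{\Lambda}{4\pi}+\tfrac13\log\big(\tfrac34\log\Lambda\big)\le y\Big)\longrightarrow\exp(-e^{-y}).
\end{equation}
\end{theorem}

\begin{remark}
The test that rejects when $R^*>u$, where $u>0$ solves $\Lambda\Ai(u)^2=-\log(1-\alpha)$, has asymptotic level $\alpha$. One band exceeds this level with probability about $\Ai(u)^2/(4u)$. The scan thus behaves like $4u/\eta$ independent tests per bandwidth, a number of order $p^{1/3}(\log\Lambda)^{2/3}$. In particular, a Bonferroni correction for $|I|/h\ge1$ disjoint bands, applied to $R^*$, rejects the null hypothesis with probability tending to one. The corresponding results for the smallest roots follow by exchanging the two series.
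\end{remark}

The third theorem allows dependence over time and between coordinates. Let
\begin{equation}\label{e:linear}
\cX_t=\sum_{l\in\mathbb Z}\Psi_l\,\varepsilon_{t-l},\qquad \cY_t=\sum_{l\in\mathbb Z}\Psi_l\,\varepsilon'_{t-l},\qquad \Psi(\omega)=\sum_l\Psi_le^{-\mathrm il\omega},
\end{equation}
where the $\varepsilon_t,\varepsilon_t'$ are independent $\mathcal N(0,I_p)$ vectors and the $\Psi_l$ are real $p\times p$ matrices. Put $T=\max(T_X,T_Y)$.

\begin{theorem}\label{t:linear}
Assume \eqref{e:regime} and \eqref{e:linear}. Suppose that $\|\Psi_l\|\le C_0e^{-c_0|l|}$ and $\|\Psi(\omega)^{-1}\|\le C_0$ for all $l$ and $\omega$, with fixed $c_0,C_0>0$. If
\begin{equation}\label{e:bandwidth}
h\log T=o(\sigma)\qquad\text{and}\qquad \log T\le p^{1/15},
\end{equation}
then the conclusion of Theorem \ref{t:airy} holds, and so does that of Theorem \ref{t:max} whenever $\Lambda\to\infty$.
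\end{theorem}

When $p\asymp m\asymp n$, the first condition in \eqref{e:bandwidth} reads $p=o((T/\log T)^{3/5})$. We do not claim that it is necessary. Finally, the first two theorems refine the first-order results of \cite{Pu,BB}.

\begin{corollary}\label{c:airy}
As $\Lambda\to\infty$, relations \eqref{e:max} and \eqref{e:gumbel} hold with $R^*$ replaced by $\max_{0\le s\le\Lambda}\mathcal A_1(s)$.
\end{corollary}

\section{Proofs of the main results}\label{s:proofs}

We first state four auxiliary results, which are proved in Section \ref{s:aux}. The first three concern white noise.

\begin{proposition}\label{p:two}
In either regime, let $f,g\in\cC$. Then $\sE f(Z)\to\int f\,d\mathfrak m$. Let $Z$ and $Z'$ come from windows that differ only in $O(m\tau)$ of the $x$-columns, or only in $O(n\tau)$ of the $y$-columns. If their distance tends to $s\in[0,\infty)$, then
\[
\sE f(Z)g(Z')\longrightarrow\langle f,Q_sg\rangle_{L^2(\mathfrak m)} .
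\]
\end{proposition}

\begin{proposition}\label{p:decor}
In the tail regime, the following hold.
\begin{itemize}
\item[$(i)$] If two windows differ in at least $sm\tau$ of the $x$-columns and at least $sn\tau$ of the $y$-columns, then
\[
\bbP(Z>0,\,Z'>0)\le CP_u\big(e^{-cs}+e^{-cu^{3/2}}\big).
\]
\item[$(ii)$] Let $\mathcal F$ be generated by all columns except $\lceil u^3m\eta\rceil$ of the $x$-columns and $\lceil u^3n\eta\rceil$ of the $y$-columns of a window. Then, uniformly in $0\le f\le\mathbf 1_{(0,\infty)}$,
\[
\bbE\big|\bbE[f(Z)\mid\mathcal F]-\bbE f(Z)\big|=o(P_u).
\]
\end{itemize}
\end{proposition}

\begin{proposition}\label{p:incr}
Let $f:\bbR\to\bbR$ be bounded, nondecreasing and Lipschitz. In the edge regime put $V=f(R_1+\dots+R_i)$, with $i$ fixed. In the tail regime assume that $f\in\cC$ and put $V=f(Z)$. Then two windows at distance $d$ satisfy $\sE|V-V'|^4\le Cd^2$.
\end{proposition}

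\begin{proposition}\label{p:filter}
Under the assumptions of Theorem \ref{t:linear}, let $R_i^0(\omega)$ be the rescaled roots computed from $(\varepsilon_t)$ and $(\varepsilon_t')$. For fixed $i$, with probability tending to one,
\[
\sup_{0\le\omega<\pi-h}|R_i(\omega)-R^0_i(\omega)|\le\frac C\sigma\Big(h+\frac{\log^2T}{\nu}\Big).
\]
\end{proposition}

Write $V(t)$ for the value of $V$ at the window at time $t$. Proposition \ref{p:incr} and the maximal inequality (A5) give, for fixed $a,\lambda>0$, large $p$ and all $t$,
\begin{equation}\label{e:modulus}
\sE\,\mathbf 1\Big\{\sup_{t\le t'\le t+a\tau}|V(t')-V(t)|\ge\lambda\Big\}\le Ca^2\lambda^{-4}.
\end{equation}

\subsection{The roots near one frequency}

The next lemma passes from two windows to any finite number.

\begin{lemma}\label{l:multi}
In either regime, let $s_0<\dots<s_l$ with $l\ge1$, and let $f_0,\dots,f_l\in\cC$. Let $Z_j$ come from the window of consecutive columns that starts at $x_{k_j}$ and $y_{k_j'}$. Suppose that $(k_j-k_0)/(m\tau)$ and $(k'_j-k'_0)/(n\tau)$ both tend to $s_j-s_0$. Then
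\begin{equation}\label{e:multi}
\sE\prod_{j=0}^lf_j(Z_j)\longrightarrow\big\langle f_0,\,Q_{s_1-s_0}f_1\,Q_{s_2-s_1}f_2\cdots Q_{s_l-s_{l-1}}f_l\big\rangle ,
\end{equation}
where each $Q$ acts on everything to its right.
\end{lemma}

\begin{proof}
By passing to subsequences, we may assume that $\theta_+\to\vartheta\in[0,1]$.

\textbf{A reversible dynamics.} Take one window and resample each of its columns independently at rate $\tau$. The semigroup of this dynamics is $\cP^x_s\cP^y_s$, where the two factors resample the two samples. Each factor is a symmetric contraction semigroup for the $L^2$ norm defined by $\sE$. Write $Jf=f(Z)$.

The number of $y$-columns resampled by time $s$, divided by $n\tau$, tends to $s$ in probability. Given this number, $|\sE f(Z)g(Z')|\le\|Jf\|\|Jg\|=O(1)$. Hence Proposition \ref{p:two} gives $\langle Jg,\cP_s^yJf\rangle\to\langle g,Q_{(1-\vartheta)s}f\rangle$. By symmetry and the semigroup property,
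\begin{equation}\label{e:strong}
\|\cP_s^yJf-Jg\|^2=\langle Jf,\cP^y_{2s}Jf\rangle-2\langle Jg,\cP^y_sJf\rangle+\|Jg\|^2\longrightarrow\|Q_{(1-\vartheta)s}f-g\|^2 .
\end{equation}
The same holds for $\cP^x_s$ and $Q_{\vartheta s}$.

As in Kuwae and Shioya \cite{KS}, write $G_p\Rightarrow G$ if for each $\epsilon>0$ some $g\in\cC$ satisfies $\|G-g\|<\epsilon$ and $\limsup\|G_p-Jg\|<\epsilon$. Inner products pass to such limits. If $G_p\Rightarrow G$, then $(Jf)G_p\Rightarrow fG$, because $\cC$ is an algebra of bounded functions. Moreover, \eqref{e:strong} and contractivity give $\cP^y_sG_p\Rightarrow Q_{(1-\vartheta)s}G$, and then $\cP^x_s\cP^y_sG_p\Rightarrow Q_sG$. By induction, \eqref{e:multi} holds for the resampling dynamics observed at the times $s_0,\dots,s_l$.

\textbf{Comparison with sliding.} The \emph{type} of a column is the set of indices $j$ for which it belongs to the $j$th window. The joint law of the windows is determined by the number of columns of each type in each sample. Consider the $y$-columns; the $x$-columns are treated in the same way. For sliding windows, the types $\{0,\dots,j-1\}$ and $\{j,\dots,l\}$ each occur $(s_j-s_{j-1}+o(1))n\tau$ times, and every other column that occurs lies in all the windows. For the resampling dynamics the same counts hold in probability. Any further type requires two updates of the same slot, and occurs $o(n\tau)$ times in probability.

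Condition on the update times, and identify as many columns of each type as possible between the two models. Outside an event of vanishing probability, which is independent of the columns, corresponding windows differ in $o(m\tau)$ of the $x$-columns and $o(n\tau)$ of the $y$-columns. Apply Proposition \ref{p:two} with $s=0$ to one sample at a time. It shows that the two versions of $f_j(Z_j)$ differ by $o(1)$ in norm. The $f_j$ are bounded and the norms $\|Jf_j\|$ are $O(1)$, so the Cauchy--Schwarz inequality completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{t:airy}}]
By the Markov property of the Airy line ensemble, Lemma \ref{l:multi} gives convergence of the finite-dimensional distributions. Apply \eqref{e:modulus} with $f=\arctan$, and sum over the $O(1/a)$ intervals of length $a$ that cover a compact set of times $s$. This shows that each process $\arctan(R_1+\dots+R_i)$ is tight, with continuous limits. These processes therefore converge jointly to $\arctan(\mathcal A_1+\dots+\mathcal A_i)$. The curves $\mathcal A_i$ are finite and continuous, so the theorem follows.
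\end{proof}

\subsection{The maximum over frequencies}

\begin{proof}[\textbf{Proof of Theorem \ref{t:max}}]
Both terms in \eqref{e:max} are monotone in $u\ge0$. It therefore suffices to prove that $\bbP(R^*\le u)\to e^{-\gamma}$ whenever $\Lambda\Ai(u)^2\to\gamma\in(0,\infty)$. Such levels satisfy $u\to\infty$ and $u\le(\log\Lambda)^{2/3}\le p^{1/20}$, so we are in the tail regime. Relation \eqref{e:gumbel} then follows from $\Ai(u)^2\sim e^{-4u^{3/2}/3}/(4\pi\sqrt u)$. We discretize as in Pickands \cite{P}, and count each cluster of exceedances at its last point.

\textbf{The grid.} Fix $a>0$ and an integer $K$. Let $t_i=t_0+ia\tau$, where $ht_0$ is the left endpoint of $I$. Let $Z_i$ come from the window at time $t_i$, and put $i_*=\lfloor4u\Lambda/a\rfloor$. Then $i_*P_u\to\gamma/a$. Define
\[
I_i=\mathbf 1\{Z_i>0,\ Z_{i+1}\le0,\dots,Z_{i+K}\le0\},\qquad G_i=\prod_{j=i}^{i_*}(1-I_j),
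\]
\[
e_K(z)=\mathbf 1_{z>0}\,\bbP_z(\zeta_a\le0,\dots,\zeta_{Ka}\le0),\qquad H_K(a)=\int e_K\,d\mathfrak m .
\]
Lemma \ref{l:multi} holds along any sequence of starting points. Expanding the factors $1-\mathbf 1\{Z_j>0\}$, we get $\bbE I_i=(H_K(a)+o(1))P_u$ uniformly in $i$. Since $\bbE G_i=(1-\bbE I_i)\bbE G_{i+1}-\Cov(I_i,G_{i+1})$,
\begin{equation}\label{e:telescope}
\Big|\bbE G_0-\prod_{i=0}^{i_*}(1-\bbE I_i)\Big|\le\sum_{i=0}^{i_*}|\Cov(I_i,G_{i+1})| .
\end{equation}

\textbf{Removing two short ranges.} Fix $i$. Let $\mathcal J$ be the set of $j>i$ for which $t_j-t_i$ lies within $3u^3\eta$ of $0$ or of $1$. It has $O(u^4/a)$ elements. Let $G'$ be the product $G_{i+1}$ with the factors indexed by $\mathcal J$ removed. We have $I_iI_j=0$ for $i<j\le i+K$. So Proposition \ref{p:decor}$(i)$ gives
\begin{equation}\label{e:near}
|\Cov(I_i,G_{i+1}-G')|\le\sum_{j\in\mathcal J}(\bbE I_iI_j+\bbE I_i\,\bbE I_j)\le\big(C_ae^{-caK}+o(1)\big)P_u .
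\end{equation}

\textbf{The remaining times.} Let $\mathcal S_-$ consist of the first $\lceil u^3m\eta\rceil$ $x$-columns and the first $\lceil u^3n\eta\rceil$ $y$-columns of the window at time $t_i$. Let $\mathcal S_+$ consist of the same numbers of columns immediately after this window. A window that enters $G'$ contains no column of $\mathcal S_-$. In each sample it contains either all of $\mathcal S_+$ or none of it. Therefore $G'$ and $Z_i$ are unchanged when we permute the columns of one sample within $\mathcal S_-$ or within $\mathcal S_+$.

The $K$ steps in $I_i$ remove a vanishing fraction of $\mathcal S_-$ and add a vanishing fraction of $\mathcal S_+$. For any fixed $M$, such permutations thus produce copies $I^{(1)},\dots,I^{(M)}$ of $I_i$ that remove and add disjoint sets of columns. Each satisfies $\Cov(I^{(l)},G')=\Cov(I_i,G')$.

For $l\ne l'$, list the columns of each sample in the following order: those added by $l'$, those removed by $l$, those removed by neither, those removed by $l'$, and those added by $l$. The two groups that belong to $l'$ are listed in reverse. In this list, copy $l$ slides the window forward and copy $l'$ slides it backward. So Lemma \ref{l:multi} applies at the times $0,\pm a,\dots,\pm Ka$. The limit is reversible and Markov, and hence
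\[
\sE\big(I^{(l)}-e_K(Z_i)\big)\big(I^{(l')}-e_K(Z_i)\big)\longrightarrow0 .
\]
It follows that $D=M^{-1}\sum_lI^{(l)}-e_K(Z_i)$ satisfies $\bbE D^2\le(M^{-1}+o(1))P_u$. Since $D$ vanishes unless $Z_i>0$, we get $\bbE|D|\le(M^{-1/2}+o(1))P_u$. Finally, $G'$ does not depend on the columns in $\mathcal S_-$. So Proposition \ref{p:decor}$(ii)$ gives $\Cov(e_K(Z_i),G')=o(P_u)$. As $M$ is arbitrary,
\begin{equation}\label{e:far}
\Cov(I_i,G')=o(P_u)\qquad\text{uniformly in }i.
\end{equation}

\textbf{Conclusion.} The events $\{G_0=1\}$ and $\{\max_{i\le i_*}Z_i\le0\}$ can differ only if $Z_j>0$ for some $i_*<j\le i_*+K$. This has probability $O(P_u)$. Combine \eqref{e:telescope}--\eqref{e:far}, and let first $p$ and then $K$ tend to infinity. We obtain
\begin{equation}\label{e:grid}
\bbP\Big(\max_{0\le i\le i_*}Z_i\le0\Big)\longrightarrow e^{-\gamma H(a)/a},\qquad H(a)=\lim_{K\to\infty}H_K(a).
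\end{equation}
A decomposition at the last positive value, together with the invariance of $\mathfrak m$, gives
\[
\sum_{j=0}^KH_j(a)=\int\bbP_z\Big(\max_{0\le j\le K}\zeta_{ja}>0\Big)e^{-z}\,dz=\bbE\exp\Big(\max_{0\le j\le K}\big(\sqrt2W_{ja}-ja\big)\Big).
\]
Thus $H(a)/a\to1$ as $a\to0$, by (A6). It follows that $\limsup\bbP(R^*\le u)\le e^{-\gamma}$.

For the lower bound, fix $b>0$ and apply \eqref{e:grid} at the level $u-b/(2\sqrt u)$, where $\gamma$ becomes $\gamma e^b$. Suppose that all grid values are at most this level while $R^*>u$. Then $f(Z)=\min(1,2Z_+/b)$ moves from $0$ to $1$ within one grid interval. By \eqref{e:modulus}, this has probability at most $C_b\gamma a$. Hence
\[
\liminf\bbP(R^*\le u)\ge\exp\big(-\gamma e^bH(a)/a\big)-C_b\gamma a .
\]
Let $a\to0$ and then $b\to0$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{t:linear}}]
Since $h\ge2\pi p/T$, we have $\Lambda\le T$ for large $p$. So Theorem \ref{t:max} applies to $R_1^0$, and the relevant levels satisfy $\sqrt u\le(\log T)^{1/3}$. By \eqref{e:orders}, $\sigma\nu\ge cp^{1/3}$. Together with \eqref{e:bandwidth}, this shows that the bound in Proposition \ref{p:filter} is $o((\log T)^{-1/3})$. A shift of $u$ by this amount multiplies $\Ai(u)^2$ by $1+o(1)$. Both theorems thus transfer from $R_i^0$ to $R_i$.
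\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{c:airy}}]
Let $\Lambda_j\to\infty$, and take white noise with $m=n=2p$. By Theorem \ref{t:airy}, we can choose $p_j\ge(\log\Lambda_j)^{15}$ so large that the maximum of $R_1$ over $\Lambda_j$ correlation lengths is within L\'evy distance $1/\Lambda_j$ of $\max_{[0,\Lambda_j]}\mathcal A_1$. A shift of the level by $1/\Lambda_j$ is negligible in \eqref{e:max}. Now apply Theorem \ref{t:max} along this sequence.
\end{proof}

\section{Spectral analysis of the reduced pair}\label{s:spectral}

In this section we use the variables $r_i=\theta_i/(1-\theta_i)$, which are the eigenvalues of $\bA^{-1}\bB$. Delete $k=o(n)$ of the $y$-columns of a window, and call what remains the \emph{core}. Let $r'$ be the roots of the core. The \emph{reduced pair} $(r,\tilde r)$ consists of two copies of $r$ that are conditionally independent given $r'$. Two actual windows with a common core are conditionally independent given the core itself, which contains more information. The two laws are compared in Lemma \ref{l:scale}.

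\subsection{The determinantal structure}

Put $b=n-p+1$, and let $w$ be the probability density on $(0,\infty)$ proportional to $r^{b-1}(1+r)^{-N}$. By \eqref{e:jacobi}, $r$ has density proportional to $\Delta(r)^2\prod_iw(r_i)$, where $\Delta$ is the Vandermonde determinant. On $L^2(w)$, consider
\[
\cL=-w^{-1}\partial_r\,r(1+r)w\,\partial_r=-r(1+r)\partial_r^2-\big(b(1+r)-(N-1)r\big)\partial_r .
\]
Substitute $r=\sinh^2(\xi/2)$ and multiply functions by $(w\,dr/d\xi)^{1/2}$. This turns $\cL$ into $-\partial_\xi^2+\mathcal V$ on $L^2(0,\infty)$, where
\begin{equation}\label{e:V}
4\mathcal V=\frac{(n-p)^2-\frac14}{r}-\frac{N^2-\frac14}{1+r}+(m+p-1)^2 .
\end{equation}
Both endpoints are in the limit point case, so $\cL$ is essentially self-adjoint on $C_c^\infty(0,\infty)$. For $j<(m+p-1)/2$, the orthonormal polynomial $\mathbf p_j$ of $w$ is an eigenfunction with eigenvalue $j(m+p-1-j)$. It has $j$ zeros in $(0,\infty)$. By Sturm's oscillation theorem, the spectrum below this eigenvalue consists of the $j$ preceding ones.

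\begin{lemma}\label{l:det}
The reduced pair has law proportional to $\Delta(r)\Delta(\tilde r)\det[\mathcal T(r_i,\tilde r_j)]\prod_iw(r_i)w(\tilde r_i)$, where $\mathcal T$ is the kernel on $L^2(w)$ of
\[
\prod_{i=1}^k\Big(1+\frac{\cL}{(b-i)(N-i)}\Big)^{-1}.
\]
\end{lemma}

\begin{proof}
Let first $k=1$. Given $(\bA,\bB)$, the deleted column is $\bB^{1/2}v$, where $v$ consists of $p$ coordinates of a uniform unit vector in $\mathbb C^n$. Thus $r'$ has the law of the eigenvalues of $\operatorname{diag}(r)(I-vv^*)$. These are the zeros of
\[
\frac{1-|v|^2}{z}+\sum_{i=1}^p\frac{|v_i|^2}{z-r_i}.
\]
By (A2), their conditional density is a constant multiple of
\begin{equation}\label{e:down}
\frac{\Delta(r')}{\Delta(r)}\det[\mathcal D(r_i,r_j')],\qquad \mathcal D(r,r')=(b-1)\,r^{1-b}(r')^{b-2}\,\mathbf 1_{r'<r}.
\end{equation}
Let $w'$ and $\cL'$ correspond to the parameters $(b-1,N-1)$. The Markov kernel $\mathcal D$ carries $w$ to $w'$, so it defines a contraction from $L^2(w')$ to $L^2(w)$. Its adjoint is
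\[
\mathcal D^*f(r')=(N-1)(1+r')^{N-1}\int_{r'}^\infty f(r)(1+r)^{-N}dr .
\]
On $C_c^\infty$, the operators $\mathcal D$ and $\mathcal D^*$ invert $1+r\partial_r/(b-1)$ and $1-(1+r)\partial_r/(N-1)$, respectively. Multiplying these expressions in the two possible orders gives
\[
\mathcal D\mathcal D^*=\Big(1+\frac{\cL}{(b-1)(N-1)}\Big)^{-1},\qquad \mathcal D^*\mathcal D=\Big(1+\frac{\cL'}{(b-1)(N-1)}\Big)^{-1}.
\]
In particular, $\mathcal D\,G(\cL')=G(\cL)\,\mathcal D$ for bounded Borel functions $G$.

The remaining columns are invariant under right multiplication by unitary matrices. Hence successive deletions form a Markov chain on the roots. By Andr\'eief's identity, \eqref{e:down} holds for general $k$ with $\mathcal D$ replaced by the product $\mathcal D_1\cdots\mathcal D_k$ of the one-step kernels. Multiply the joint densities of $(r,r')$ and $(\tilde r,r')$, and divide by the density of $r'$. The factors $\Delta(r')$ cancel. Integrating over $r'$ gives the stated law with $\mathcal T=\mathcal D_1\cdots\mathcal D_k\mathcal D_k^*\cdots\mathcal D_1^*$. The identities above evaluate this product.
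\end{proof}

\subsection{Rescaling at an edge}

We treat both edges $\theta_*\in\{\theta_+,\theta_-\}$. The lower edge is needed because deleting $x$-columns at the upper edge is the same as deleting $y$-columns at the lower edge of the model with $m$ and $n$ exchanged. Define $\sigma_*$ as in \eqref{e:constants}, with $\theta_*(1-\theta_*)$ in place of $\theta_+(1-\theta_+)$. Let $\xi_*$ correspond to $\theta_*$, and put
\[
a_*=\sigma_*\sqrt{\theta_*},\qquad x=\pm\frac{\xi-\xi_*}{a_*},\qquad \cH=a_*^2\Big(\cL-(p-\tfrac12)(m-\tfrac12)\Big)=-\partial_x^2+U(x).
\]
The sign is $+$ at the upper edge and $-$ at the lower edge. The operator $\cH$ acts on an interval $(x_-,x_+)$. Let $\psi_j$ be its normalized eigenfunction that corresponds to $\mathbf p_j$. The eigenvalue is
\[
E_j=a_*^2\,(j-p+\tfrac12)(m-\tfrac12-j).
\]
Thus $E_{p-1}<0<E_p$, and the spacing is of order $p^{-1/3}$ when $j-p=o(p)$. In particular, the spectrum below $p^{1/5}$ consists of such eigenvalues.

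With $\theta=r/(1+r)$, formula \eqref{e:V} becomes
\[
U=\frac{\sigma_*^2\theta_*}{4\theta}\Big(N^2(\theta-\theta_+)(\theta-\theta_-)-\tfrac14(1-\theta)^2\Big).
\]
Put $\epsilon=p^{-2/3}$. We have $d\log r/d\xi=\theta^{-1/2}$ and $d\theta/d\log r=\theta(1-\theta)$. So \eqref{e:orders} gives, for $|x|\le c/\epsilon$,
\begin{equation}\label{e:U}
\pm\frac{\log r-\log r_*}{\sigma_*}=x+O(\epsilon x^2),\qquad U(x)=x+O\big(\epsilon(1+x^2)\big).
\end{equation}
By \eqref{e:V}, the potential has a single critical point, which is a minimum. By \eqref{e:U} at both edges, this point lies between $\theta_-$ and $\theta_+$. Hence $U$ is increasing on $[0,x_+)$, and \eqref{e:orders} gives $U\ge-C/\epsilon$ everywhere. It follows that
\begin{equation}\label{e:Ulower}
U(y)\ge x-C(1+|y-x|)\qquad\text{for all }y\text{ and all }|x|\le p^{1/3}.
\end{equation}

Up to a constant factor, the operator in Lemma \ref{l:det} is $F(\cH)$, where
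\[
F(E)=\prod_{i=1}^k(1+E/c_i)^{-1},\qquad c_i=a_*^2(n+\tfrac12-i)(N-p+\tfrac12-i)\ge cp^{2/3}.
\]
Put $t_k=\sum_ic_i^{-1}$. Then $F\ge1$ on the negative spectrum, $F(E)\le(1+t_kE)^{-1}$ for $E\ge0$, and
\begin{equation}\label{e:F}
F(E)=e^{-(1+o(1))t_kE}\quad\text{for }|E|\le p^{1/5},\qquad t_k=(1+o(1))\frac{k}{\sigma_*^2\theta_*n(N-p)}.
\end{equation}
For the upper edge of the original model, this reads $t_k=(1+o(1))\,d\tau/\eta$, with $d$ as in \eqref{e:dist}, whichever sample is deleted from.

Let $\Pi_E=\mathbf 1_{(-\infty,E]}(\cH)$ and $\rho_E(x)=\Pi_E(x,x)$. By Lemma \ref{l:det} and (A3), the reduced pair is a determinantal process on two copies of $(x_-,x_+)$, with kernel
\begin{equation}\label{e:kernel}
\begin{pmatrix}\Pi_0&-F(\cH)(1-\Pi_0)\\ F(\cH)^{-1}\Pi_0&\Pi_0\end{pmatrix}.
\end{equation}
Let $\mathcal N_f$ and $\tilde{\mathcal N}_f$ be the sums of $f$ over the points of the first and second copy. Then
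\begin{equation}\label{e:cov}
\Cov(\mathcal N_f,\tilde{\mathcal N}_g)=\sum_{j<p}F(E_j)^{-1}\big\langle f\psi_j,\,F(\cH)(1-\Pi_0)\,g\psi_j\big\rangle .
\end{equation}

\subsection{Asymptotics of the spectral kernels}

The use of operator convergence in the next lemma follows Bornemann \cite{B}.

\begin{lemma}\label{l:kernel}
Let $G_p\to G$ locally uniformly on $\bbR\setminus\{0\}$, where $G$ is continuous off $0$ and $|G_p(E)|\le C/(1+E_+)$. Then, locally uniformly in $x$ and $y$,
\[
G_p(\cH)(x,y)\longrightarrow\int G(E)\Ai(x-E)\Ai(y-E)\,dE .
\]
\end{lemma}

\begin{proof}
The Feynman--Kac formula and \eqref{e:Ulower} give $e^{-t\cH}(x,x)\le Ct^{-1/2}e^{-tx}$ for $t\le1$. Therefore
\begin{equation}\label{e:heat}
\rho_E(x)\le Ct^{-1/2}e^{t(E-x)},\qquad 0<t\le1,\quad|x|\le p^{1/3}.
\end{equation}
For $x$ in a compact set and $M\ge1$, this gives $\rho_{-M}(x)\le Ce^{-M}$ and $\rho_M(x)\le C\sqrt M$. By a dyadic decomposition, the energies $|E|>M$ contribute $O(M^{-1/2})$ to the kernel. We may thus assume that $G_p$ is supported in $[-M,M]$.

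Extend $\cH$ by zero outside $(x_-,x_+)$. By \eqref{e:U}, it converges to $-\partial_x^2+x$ on the core $C_c^\infty(\bbR)$, and hence in the strong resolvent sense \cite[Theorem VIII.25]{RS}. The limit has no eigenvalues, so $G_p(\cH)$ converges strongly to the operator with the stated kernel. Finally, on a compact interval, any $f$ in the range of $\mathbf 1_{[-M,M]}(\cH)$ has $f''=Uf-\cH f$ bounded in $L^2$ by $C\|f\|$. Hence $|f|+|f'|\le C\|f\|$ there. The kernels are therefore locally bounded and equicontinuous, and they converge locally uniformly.
\end{proof}

\begin{lemma}\label{l:tail}
We have $\int_x^{x_+}\rho_0\le Ce^{-x}$ for $x\ge3$. Now let $u\to\infty$ with $u\le p^{1/20}$, and put $x=u+z/(2\sqrt u)$. Uniformly for bounded $z$, the following hold.
\begin{itemize}
\item[$(i)$] If $|E_j|\le1$, then $\psi_j(x)=(1+o(1))\,\psi_j(u)\,e^{-z/2}$.
\item[$(ii)$] If $0\le E\le1/u$, then $\rho_E(x)\sim2\sqrt u\,P_ue^{-z}$ and $\int_x^{x_+}\rho_E\sim P_ue^{-z}$.
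\item[$(iii)$] $\rho_{-1}(x)=o(\rho_0(x))$ and $\int_x^{x_+}\rho_{u/2}\le Ce^{-cu^{3/2}}$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $X=p^{1/5}$. Let $E_j\le X$ and $x\ge\max(3,E_j+2)$, so that $U-E_j\ge1$ on $[x,x_+)$. The function $\psi_j$ tends to zero at $x_+$, so it has no zero on $[x,x_+)$. There $\kappa=-\psi_j'/\psi_j$ is positive and solves $\kappa'=\kappa^2-(U-E_j)$. We claim that
\begin{equation}\label{e:kappa}
\sqrt{U(x)-E_j}\le\kappa(x)\le1+\sqrt{U(x+1)-E_j},
\end{equation}
where the upper bound is asserted for $x\le2X$. Indeed, $U$ is increasing. If the lower bound failed, $\kappa$ would decrease from then on at a rate bounded away from zero. It would then reach zero, or stay bounded up to a finite endpoint $x_+$, and both are impossible. If the upper bound failed, $\kappa$ would blow up before $x+1$. The lower bound, together with $\rho_0(3)\le C$, proves the first assertion.

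$(i)$ Let $\kappa_0(x)=-\Ai'(x-E_j)/\Ai(x-E_j)$. Then
\[
(\kappa-\kappa_0)'=(\kappa+\kappa_0)(\kappa-\kappa_0)-(U(x)-x).
\]
Solve this equation backward from $2X$, using \eqref{e:U} and \eqref{e:kappa}. We get $|\kappa-\kappa_0|\le C\epsilon x^{3/2}+Ce^{-X}$ on $[3,X]$. Since $\epsilon X^{5/2}\to0$,
\begin{equation}\label{e:psi}
\frac{\psi_j(x)}{\psi_j(3)}=(1+o(1))\frac{\Ai(x-E_j)}{\Ai(3-E_j)}\qquad\text{uniformly on }[3,X].
\end{equation}
This implies $(i)$.

$(ii)$ Let $\varphi_i=\mathbf p_i\sqrt w$. The operator $\mathcal M=r(1+r)\partial_r+r+\frac12$ is antisymmetric in $L^2(dr)$, and it maps $\varphi_i$ into the span of $\varphi_0,\dots,\varphi_{i+1}$. Hence $\mathcal M\varphi_i=\alpha_{i+1}\varphi_{i+1}-\alpha_i\varphi_{i-1}$ for some constants $\alpha_i$. Let $j$ be the rank of $\Pi_E$. The sum over $i<j$ of the identities $(r(1+r)\varphi_i^2)'=2\varphi_i\mathcal M\varphi_i$ telescopes to $2\alpha_j\varphi_j\varphi_{j-1}$. In the variable $x$, this gives
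\[
\rho_E(x)\sinh\xi(x)=\mathrm{const}\cdot\int_x^{x_+}\psi_j\psi_{j-1}.
\]
Here $E_{j-1}$ and $E_j$ equal $E+O(p^{-1/3})$, and $\sinh\xi(x)\sim\sinh\xi_*$ on $[3,X]$. Use \eqref{e:psi} on $[3,X]$ and \eqref{e:kappa} beyond $X$. We obtain constants $C_p$ such that
\[
\rho_E(x)=(1+o(1))\,C_p\int_x^\infty\Ai(y-E)^2dy\qquad\text{uniformly on }[3,X/2].
\]
Lemma \ref{l:kernel} at $x=y=3$ shows that $C_p\to1$. Now $(ii)$ follows from the asymptotics of $\Ai$, from $E\sqrt u\to0$, and from \eqref{e:kappa} beyond $X/2$.

$(iii)$ By \eqref{e:kappa}, $\rho_E(x)\le\rho_E(x_0)\exp(-2\int_{x_0}^x\sqrt{U-E})$ for $x\ge x_0=\max(3,E+2)$. By \eqref{e:heat}, $\rho_E(x_0)\le C$. For $E=-1$ this gives $\rho_{-1}(x)\le Ce^{-4(x+1)^{3/2}/3}$, which is $o(\rho_0(x))$ by $(ii)$. For $E=u/2$ it gives the last bound.
\end{proof}

By \eqref{e:U}, the coordinate $x$ and the rescaled root differ by $O(\epsilon x^2)$. This is $o(1)$ on compact sets and $o(u^{-1/2})$ near $u$. All the limits above are therefore the same in both coordinates, and we no longer distinguish them.

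\section{Proofs of auxiliary results}\label{s:aux}

By the symmetry noted in Section \ref{s:spectral}, a statement about deleting columns from one sample needs to be proved only for the $y$-columns.

\subsection{Comparison with the reduced pair}

\begin{lemma}\label{l:scale}
Let $f$ be a bounded function of the roots of a window, and delete $k<n-p$ of its $y$-columns. Let $\hat f$ be the conditional expectation of $f$ given the core, and let $\bar f$ be its conditional expectation given the roots of the core. For $q\ge2$ and $1/q+1/q'=1$,
\begin{equation}\label{e:scale}
\bbE(\hat f-\bar f)^2\le\frac{(q-1)^2k}{N-k-p}\;\bbE\Big[\bbE\big[|f|^{q'}\,\big|\,\mathrm{core}\big]^{2/q'}\Big].
\end{equation}
\end{lemma}

\begin{proof}
Write $\bB=\bB_0+\bY\bY^*$, where $\bY$ is the $p\times k$ matrix of deleted columns. Put $S=\bA+\bB_0$ and $\Theta=S^{-1/2}\bB_0S^{-1/2}$. The matrices $S$, $\Theta$ and $\bY$ are independent. The roots of the window are those of the pair $(I-\Theta,\Theta+\mathbf W\mathbf W^*)$, where $\mathbf W=S^{-1/2}\bY$. Thus $\hat f$ is a function of $(\Theta,S)$. The law of $\mathbf W$ is unitarily invariant, so $\bar f=\bbE[\hat f\mid\Theta]$.

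Fix $\Theta$. Given $S$, the density of $\mathbf W$ is $\pi^{-pk}(\det S)^ke^{-\Tr S\mathbf W\mathbf W^*}$. For Hermitian $\Gamma$, the derivative of $\hat f$ in the direction $S^{1/2}\Gamma S^{1/2}$ is therefore
\[
\bbE\big[f\,\Tr\Gamma(kI-\bY\bY^*)\,\big|\,\mathrm{core}\big].
\]
The trace is a centered Gaussian polynomial of degree two, with variance $k\Tr\Gamma^2$. By H\"older's inequality and hypercontractivity (A4), the absolute value of the derivative is at most
\[
(q-1)\sqrt{k\Tr\Gamma^2}\;\bbE\big[|f|^{q'}\,\big|\,\mathrm{core}\big]^{1/q'}.
\]
Up to a constant, the negative log-density of $S$ is $\Tr S-(N-k-p)\log\det S$. Its second derivative in the same direction is $(N-k-p)\Tr\Gamma^2$. The Brascamp--Lieb inequality (A4) now bounds the variance of $\hat f$ given $\Theta$. Averaging over $\Theta$ gives \eqref{e:scale}.
\end{proof}

For functions $f$ and $g$ of the roots, the mixed moment is $\bbE\hat f\hat g$ for two windows with a common core, and $\bbE\bar f\bar g$ for the reduced pair. Taking $q=2$, we get
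\begin{equation}\label{e:compare}
|\bbE\hat f\hat g-\bbE\bar f\bar g|=|\bbE(\hat f-\bar f)(\hat g-\bar g)|\le\frac k{N-k-p}\,(\bbE f^2\,\bbE g^2)^{1/2}.
\end{equation}

\subsection{Proof of Proposition \ref{p:incr}}

Let $\Phi(\bA,\bB)=\sum_{l\le i}\log r_l$. By the Poincar\'e separation theorem,
\[
\Phi(\bA,\bB)=\max_{\mathbf U}\,\log\frac{\det\mathbf U^*\bB\mathbf U}{\det\mathbf U^*\bA\mathbf U},
\]
where $\mathbf U$ ranges over the $p\times i$ isometries. Let $y$ be a column of $\bB$, and let $x$ be a fresh column. Using the maximizer for $(\bA,\bB)$ as a trial matrix gives
\begin{equation}\label{e:onecolumn}
0\le\Phi(\bA,\bB)-\Phi(\bA,\bB-yy^*)\le-\log(1-\beta),\qquad
0\le\Phi(\bA,\bB)-\Phi(\bA+xx^*,\bB)\le\frac{\beta'}{\lambda_{\min}(\bA)}.
\end{equation}
Here $\beta=y^*\mathbf U(\mathbf U^*\bB\mathbf U)^{-1}\mathbf U^*y$ is $\mathrm{Beta}(i,n-i)$, and $\beta'=|\mathbf U^*x|^2$ is $\mathrm{Gamma}(i)$. Both are independent of $(\bA,\bB)$.

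Let $V^\circ$ be the value of $V$ after one $y$-column is resampled. The pair $(V,V^\circ)$ is exchangeable, so $\bbE|V-V^\circ|^4=2\bbE(V-V^\circ)_+^4$. By \eqref{e:onecolumn},
\[
(V-V^\circ)_+\le C\sigma^{-1}(\eta/\tau)^{1/2}\,|\log(1-\beta)| .
\]
In the tail regime, the left side vanishes unless $Z>-C$. This event depends only on $(\bA,\bB)$, and it has probability $O(P_u)$ by Lemma \ref{l:tail}. In both regimes, therefore,
\[
\sE|V-V^\circ|^4\le C\Big(\frac{\eta}{\tau\sigma^2n^2}\Big)^2\le C\Big(\frac{1-\theta_+}{n\tau}\Big)^2 .
\]
For an $x$-column, the same argument gives the bound $C(\theta_+/(m\tau))^2$ on the event $\lambda_{\min}(\bA)\ge cm$. By (A1), the complement has probability $O(e^{-cm})$. Its contribution is negligible, because $V$ is bounded and $P_u\ge e^{-\sqrt p}$.

Now let $\mathcal G$ be generated by the columns common to the two windows. Write $V-\bbE[V\mid\mathcal G]$ as a sum of martingale differences, one for each remaining column. By Jensen's inequality, the $L^4$ norm of each is at most that of the corresponding $V-V^\circ$. Burkholder's inequality gives $\sE|V-\bbE[V\mid\mathcal G]|^4\le Cd^2$. The same holds for $V'$, and $\bbE[V\mid\mathcal G]=\bbE[V'\mid\mathcal G]$. \qed

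\subsection{Proof of Proposition \ref{p:two}}

Since $k=o(N)$, inequality \eqref{e:compare} shows that it suffices to treat one window and the reduced pair.

\textbf{Edge regime.} Here $t_k\to s$. If $s>0$, then \eqref{e:F} and Lemma \ref{l:kernel} show that \eqref{e:kernel} converges locally uniformly to the kernel \eqref{e:airy} at two times at distance $s$. By Hadamard's inequality, the Fredholm series for the Laplace functionals converge. Together with the first bound of Lemma \ref{l:tail}, this gives joint convergence of any fixed number of top points in the two copies. The limit for one window is a special case. If $s=0$, Proposition \ref{p:incr} with $f=\arctan$ shows that $R_i-R_i'\to0$ in probability for each $i$, and the claim follows.

\textbf{Tail regime.} Write $z=2\sqrt u(x-u)$ for the coordinates of the points. Let $\mathcal N$ count the points above a fixed value of $z$. The kernel $\Pi_0$ is symmetric, so $\bbE\mathcal N(\mathcal N-1)\le(\bbE\mathcal N)^2=O(P_u^2)$. Hence, for every bounded $f$ that vanishes near $-\infty$,
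\begin{equation}\label{e:single}
\bbE|\mathcal N_f-f(Z)|+\bbE|\mathcal N_f-f(Z)|^2=O(P_u^2).
\end{equation}
With Lemma \ref{l:tail}$(ii)$, this proves the limit for one window. By approximation in $L^2(\mathfrak m)$, we may now assume that $f$ and $g$ are continuous with compact support. By \eqref{e:single}, it remains to evaluate \eqref{e:cov} up to $o(P_u)$.

The operator $F(\cH)(1-\Pi_0)$ is a contraction, and $F(E_j)^{-1}\le1$. So the terms with $E_j\le-1$ contribute $o(P_u)$, by Lemma \ref{l:tail}$(iii)$. In the other terms $F(E_j)\to1$, and Lemma \ref{l:tail}$(i)$ applies. For these terms, $\sum_j\psi_j(u)^2\sim2\sqrt uP_u$.

In the variable $z$, the operator $\cH/(4u)$ converges to $-\partial_z^2+\frac14$ on $C_c^\infty(\bbR)$, and hence in the strong resolvent sense. Since $4ut_k\to s$, it follows from \eqref{e:F} that $F(\cH)(1-\Pi_0)$ converges strongly to $e^{s(\partial_z^2-1/4)}$. Therefore
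\[
P_u^{-1}\Cov(\mathcal N_f,\tilde{\mathcal N}_g)\longrightarrow\big\langle fe^{-z/2},\,e^{s(\partial_z^2-1/4)}ge^{-z/2}\big\rangle_{L^2(dz)}=\langle f,Q_sg\rangle_{L^2(\mathfrak m)} .
\]
The last equality holds because $e^{z/2}(\partial_z^2-\frac14)e^{-z/2}=\partial_z^2-\partial_z$. \qed

\subsection{Proof of Proposition \ref{p:decor}}

Let $\chi=\mathbf 1\{Z>0\}$. The probability in $(i)$ is the squared $L^2$ norm of the conditional expectation of $\chi$ given the common columns. By Jensen's inequality, the quantities in $(i)$ and $(ii)$ can only increase when we condition on more columns. We may thus delete columns from just one sample. We choose a sample whose weight in \eqref{e:dist} is at least $1/2$, say the $y$-sample.

For $(i)$, we may assume that $1\le s\le u^{3/2}$, and we take $k=\lceil sn\tau\rceil$. Then $t_k\ge cs/u$. For $(ii)$, we take $k=\lceil u^3n\eta\rceil$. Then $t_k\ge cu^3$. In both cases $k/n\le Cu^3\eta$.

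Let $0\le f\le\mathbf 1_{(0,\infty)}$, and apply \eqref{e:scale} to $f(Z)$ with $q=\log(1/P_u)\asymp u^{3/2}$. Since $\bbE\hat\chi^2\ge(\bbE\chi)^2\ge P_u^2/2$, we have
\[
\bbE\hat\chi^{2/q'}\le(\bbE\hat\chi^2)^{1-1/q}\le C\,\bbE\hat\chi^2 .
\]
Also $u^6\eta\to0$. Therefore
\begin{equation}\label{e:self}
\bbE(\hat f-\bar f)^2=o(1)\,\bbE\hat\chi^2,\qquad\text{and in particular}\qquad \bbE\hat\chi^2\le2\,\bbE\bar\chi^2 .
\end{equation}

Put $M_E=\int_{z>0}\rho_E\,dx$. For $E\ge0$ we have the operator inequality $F(\cH)(1-\Pi_0)\le(\Pi_E-\Pi_0)+F(E)$. Moreover, the compression of $\Pi_E-\Pi_0$ to $\{z>0\}$ has norm at most its trace $M_E-M_0$. So \eqref{e:cov} gives
\begin{equation}\label{e:covbound}
\Cov(\mathcal N_f,\tilde{\mathcal N}_f)\le M_0\big(M_E-M_0+F(E)\big).
\end{equation}
Taking $f=\mathbf 1_{(0,\infty)}$ and using \eqref{e:self}, we get
\begin{equation}\label{e:second}
\bbE\hat\chi^2\le2\,\bbE\mathcal N_f\tilde{\mathcal N}_f\le2M_0\big(M_E+F(E)\big).
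\end{equation}
Part $(i)$ follows from \eqref{e:second} with $E=u/2$, by \eqref{e:F} and Lemma \ref{l:tail}.

For $(ii)$, take $E=1/u$. Then $F(E)\le e^{-cu^2}=o(P_u)$, and $M_E-M_0=o(P_u)$ by Lemma \ref{l:tail}$(ii)$. By \eqref{e:second} and \eqref{e:self}, $\bbE|\hat f-\bar f|=o(P_u)$. By \eqref{e:single}, $\bar f$ differs from $\bbE[\mathcal N_f\mid r']$ by $O(P_u^2)$ in $L^1$. The variance of $\bbE[\mathcal N_f\mid r']$ is the left side of \eqref{e:covbound}, which is $o(P_u^2)$. These three bounds give $\bbE|\hat f-\bbE\hat f|=o(P_u)$. \qed

\subsection{Proof of Proposition \ref{p:filter}}

Here the constants may depend on $c_0$ and $C_0$. Truncate the filter to $|l|\le\ell=\lceil C\log T\rceil$, with $C$ large. With probability tending to one, this changes every matrix of Fourier transforms by at most $1/T$ in norm. This error is absorbed in \eqref{e:decomp} below, so we assume that the filter is truncated. There are at most $2T$ distinct windows. It therefore suffices to prove the bound at each fixed $\omega$, with probability $1-O(T^{-3})$. We describe the construction for the first series; the second is treated in the same way.

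\textbf{Boundary terms.} Let $\cX^\circ$ be obtained by applying the filter circularly to $\varepsilon_1,\dots,\varepsilon_{T_X}$. The difference $\cX_t-\cX_t^\circ$ vanishes outside the set $\mathcal B$ of the first $\ell$ and last $\ell$ times. As a sequence, it is the image of $4\ell$ boundary innovations under a linear map of bounded norm.

Let $\omega_j$ be the frequencies of the window, and let $e_t$ be the row vector $(e^{-\mathrm it\omega_j})_j$. Define the $p\times m$ matrices
\[
\bX=T_X^{-1/2}\sum_{t=1}^{T_X}\varepsilon_te_t,\qquad \tilde\bX=\bX+T_X^{-1/2}\,\Psi(\omega)^{-1}\sum_{t\in\mathcal B}(\cX_t-\cX_t^\circ)\,e_t .
\]
The matrix of Fourier transforms of $\cX^\circ$ is $\sum_l\Psi_l\bX\operatorname{diag}(e_l)$, and $\|\operatorname{diag}(e_l)-e^{-\mathrm il\omega}I\|\le|l|h$. So the observed matrix $(x_j)_j$ satisfies
\begin{equation}\label{e:decomp}
\big\|\Psi(\omega)^{-1}(x_j)_j-\tilde\bX\big\|\le Ch(1+\|\bX\|).
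\end{equation}

\textbf{Change of measure.} View $\bX$ and $\tilde\bX$ as real Gaussian vectors, normalized so that $\bX$ has identity covariance. Write the covariance of $\tilde\bX$ as $I+\Xi$. The boundary innovations enter both $\bX$ and $\tilde\bX-\bX$ through maps of norm $O(\sqrt{\ell h})$. So $\Xi$ has norm $O(\ell h)$ and rank $O(p\ell)$. By \eqref{e:orders} and \eqref{e:bandwidth},
\[
\Tr\Xi^2\le Cp\ell^3h^2\le C\ell p^{-1/3}\longrightarrow0 .
\]
The density of $\tilde\bX$ with respect to $\bX$ thus has second moment $\det(I-\Xi^2)^{-1/2}\le2$. Consequently, an event of probability $O(T^{-6})$ for $(\bX,\bY)$ has probability $O(T^{-3})$ for $(\tilde\bX,\tilde\bY)$.

\textbf{A common core.} Choose a deterministic unitary matrix whose last $m-2\ell$ columns are annihilated by all $e_t$ with $t\in\mathcal B$. Multiply $\bX$ and $\tilde\bX$ by it on the right. This does not change the roots or the law of $\bX$, and the two matrices now differ only in their first $2\ell$ columns. Delete these columns one at a time, in both samples. By \eqref{e:onecolumn} and (A1), the following hold for $(\bX,\bY)$ with probability $1-O(T^{-6})$:
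\begin{itemize}
\item the deletions change each of $\log r_1,\dots,\log r_i$ by at most $C\ell\log T/\nu$;
\item all singular values of $\bX$ and $\bY$ are of order $\sqrt m$ and $\sqrt n$, respectively.
\end{itemize}
The same then holds for $(\tilde\bX,\tilde\bY)$ with probability $1-O(T^{-3})$. The two pairs agree after the deletions, so their values of $\log r_i$ differ by $O(\log^2T/\nu)$.

Finally, multiplying both observed samples by $\Psi(\omega)^{-1}$ does not change the roots. By \eqref{e:decomp} and the bounds on singular values, the resulting quadratic forms are within factors $1+O(h)$ of $\tilde\bX\tilde\bX^*$ and $\tilde\bY\tilde\bY^*$. By the min-max principle, this changes $\log r_i$ by $O(h)$. \qed

\section{Conclusion}\label{s:conclusion}

For two Gaussian series with the same spectrum, and under the conditions of Section \ref{s:main}, we have described the largest root as a function of frequency. Over a fraction of order $p^{-1/3}$ of a band it is the Airy$_2$ process. Over longer ranges its maximum has the law $\exp(-\Lambda\Ai(u)^2)$. The imbalance between the two series enters only through the constants $\mu$, $\sigma$ and $\eta$.

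Three questions remain open. The first is universality for non-Gaussian innovations. The second is the sharp form of the bandwidth condition \eqref{e:bandwidth}; our proof does not use the cancellation of the linear variation of the spectrum across a band. The third is the real case, which arises for moving windows in time. Lemmas \ref{l:multi} and \ref{l:scale} do not rely on determinants, but Section \ref{s:spectral} would need a replacement.

\appendix
\section{Standard results}

\begin{itemize}
\item[(A1)] Let $m\ge(1+\delta/2)p$. All singular values of a $p\times m$ standard complex Gaussian matrix lie in $[c\sqrt m,C\sqrt m]$, except with probability $O(e^{-cm})$ \cite{HT}.

\item[(A2)] (Dixon--Anderson, \cite[Section 4.2]{F}.) Let $(v_0,\dots,v_p)$ be Dirichlet with parameters $(\alpha,1,\dots,1)$, and let $r_1>\dots>r_p>0$. The zeros $r'$ of $v_0/z+\sum_iv_i/(z-r_i)$ have density equal to a constant times $\Delta(r')\Delta(r)^{-1}\prod_i(r_i')^{\alpha-1}r_i^{-\alpha}$ on the set $r_1>r_1'>\dots>r_p>r_p'>0$. For ordered positive $r'$, the indicator of this set is $\det[\mathbf 1_{r_j'<r_i}]$.

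\item[(A3)] (Eynard--Mehta \cite{EM}.) Let $\psi_0,\dots,\psi_{p-1}$ be orthonormal eigenfunctions of a symmetric kernel $\mathcal T$, with nonzero eigenvalues. Let $\Pi$ project onto their span. A probability density proportional to $\det[\psi_i(x_j)]\det[\mathcal T(x_i,\tilde x_j)]\det[\psi_i(\tilde x_j)]$ is determinantal. Its kernel has diagonal blocks $\Pi$ and off-diagonal blocks $-\mathcal T(1-\Pi)$ and $\mathcal T^{-1}\Pi$.

\item[(A4)] (Brascamp--Lieb \cite{BL}.) For a probability density $e^{-\phi}$ on an open convex set, with $\nabla^2\phi>0$, every smooth bounded $g$ satisfies $\Var g\le\bbE\langle\nabla g,(\nabla^2\phi)^{-1}\nabla g\rangle$. (Hypercontractivity, \cite[Chapter 5]{Ja}.) A polynomial $g$ of degree two in Gaussian variables satisfies $\|g\|_q\le(q-1)\|g\|_2$ for $q\ge2$.

\item[(A5)] \cite[Theorem 10.2]{Bi}. Suppose that $\bbE|V_j-V_i|^4\le(\sum_{i<l\le j}d_l)^2$ for all $0\le i<j\le k$, where $d_l\ge0$. Then $\bbP(\max_j|V_j-V_0|\ge\lambda)\le C\lambda^{-4}(\sum_ld_l)^2$, with a universal constant $C$.

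\item[(A6)] (The Pickands constant of index one, \cite{P} and \cite[Section 12.2]{LLR}.)
\[
\lim_{a\to0}\lim_{K\to\infty}\frac1{Ka}\,\bbE\exp\Big(\max_{0\le j\le K}\big(\sqrt2W_{ja}-ja\big)\Big)=1 .
\]
\end{itemize}

\end{document}
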